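# Conditional Overlap Weights for Counterfactual Survival Functions with Extreme Propensity Scores and Many Covariates

Claude

*Autonomous unpublished manuscript*

**Running head:** Overlap Weighting with Many Covariates

**Abbreviations:** IPCW, inverse probability of censoring weighting; IPTW, inverse probability of treatment weighting; OW, overlap weighting; PS, propensity score

**Abstract**

Overlap weighting with censoring weights estimates counterfactual survival functions without an outcome model. With maximum likelihood scores, however, its bias can dominate its standard error once the number of covariates $p$ exceeds $\sqrt n$. We raise this limit to nearly the effective sample size $N=nE[e(X)\{1-e(X)\}]$, even when the propensity scores $e(X)$ are exponentially close to 0 or 1. For a correct logistic model and arbitrary covariates, we construct conditional propensity scores that can be treated as the known assignment probabilities of an experiment. Their target population depends on the data and approaches the overlap population when $p\log n=o(N)$. With known censoring scores bounded away from zero, they give finite-sample confidence bands for every $p$. Under an unknown Weibull censoring model with bounded predictor and shape, and well-conditioned covariates of squared norm at most $n^{1-\varepsilon}$, they give $\sqrt N$-normal estimates whenever $p\log n=o(N)$. The asymptotic variance is no larger than if all scores were known. When $p$ is proportional to $N$, no method is consistent for all covariate matrices, whichever population it targets. The conditional scores are not computationally practical. If the propensity scores also stay $n^{-o(1)}$ away from 0 and 1, a linear-time method recovers the classical asymptotics for the usual overlap and overall populations.

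## INTRODUCTION

Observational comparisons of survival must deal with confounding and censoring together. Cheng et al. [1] combined propensity score (PS) weighting with inverse probability of censoring weighting (IPCW), using a logistic model for treatment and a Weibull model for censoring. They found that overlap weighting (OW) [2] remained accurate when extreme scores degraded inverse probability of treatment weighting (IPTW), and that it was more efficient than trimming [3]. Their approach requires no model for the failure time. Later work has adapted the target population to limited follow-up [4] and compared ways of constructing the censoring weights [5].

The absence of unmeasured confounding is most credible when many covariates are used. Adding covariates also reduces overlap [6], so the number of parameters grows while the number of subjects in equipoise shrinks. Existing theory covers little of this setting. For uncensored outcomes, Su et al. [7] showed that IPTW with a fitted logistic model generally needs $p\ll n^{1/2}$. Their bias correction, and the jackknife [8], extend this to $p\ll n^{2/3}$ under light-tailed covariates and strict overlap. Nearly linear dimension has been reached for functionals of precision matrices and linear regression [9], and proportional dimension for Gaussian covariates with a linear outcome model [10]. We know of no published result beyond $n^{2/3}$ for a general logistic PS without sparsity or an outcome model.

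In this article, we show that the limit is the effective number of subjects in equipoise, up to a logarithmic factor. We first convert a logistic observational study, by conditioning, into an experiment with known assignment probabilities that obeys almost the same tail bounds as independent assignment (Theorem 1). Those probabilities can equal 0 or 1, which OW tolerates and IPTW does not. We then construct debiased Weibull censoring weights for up to $n^{1-\varepsilon}$ bounded, well-conditioned covariates. Together these give valid intervals on a data-dependent population close to the overlap population (Theorem 2). When the PS is not too extreme, the second construction alone handles the usual population estimands (Theorem 3).

## METHODS

*Notations and Estimands*

We observe $n$ independent copies of $O=(X,A,U,\delta)$. Here $X\in\mathbb R^p$, $A$ is a binary treatment, $U=\min(T,C)$ and $\delta=1\{T\le C\}$. Time is scaled so that the period of interest is $[0,1]$. The distribution of $O$ and the dimension $p$ may change with $n$. Write
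$$e(x)=P(A=1\mid X=x),\qquad S^{(a)}(t\mid x)=P(T^{(a)}>t\mid X=x),$$
and let $K^{(a)}(t,x)=P(C\ge t\mid X=x,A=a)$ be the censoring score, taken to be continuous in $t$.

Throughout, we assume (A1) consistency and no interference, (A2) conditional exchangeability, and (A3) independence of $T$ and $C$ given $(X,A)$, as in [1]. No model is placed on $S^{(a)}(t\mid x)$. The further conditions are as follows, with known constants $B$ and $\varepsilon\in(0,1)$.

- **(B1)** $e(X)=1/\{1+\exp(-\beta^TX)\}$ with $|\beta^TX|\le n$.
- **(B2)** $X$ contains an intercept, and $K^{(a)}(t,X)=\exp\{-t^{\gamma_a}\exp(\theta_a^TX)\}$ for $t\le1$, with $|\theta_a^TX|\le B$ and $1/B\le\gamma_a\le B$.
- **(B3)** $\|X\|^2\le n^{1-\varepsilon}$, $E(XX^T)\preceq BI$, and $E[1\{A=a,U>1\}XX^T]\succeq I/B$ for $a=0,1$.

Condition (B1) permits scores of order $e^{-n}$. Condition (B3) involves no sub-Gaussian assumption, and it allows rescaled indicators of rare categories.

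For fixed $t\in(0,1]$, estimators I and II of [1] use the transformed outcomes
$$Y=1-\frac{\delta\,1\{U\le t\}}{K^{(A)}(U,X)}\qquad\text{and}\qquad Y=\frac{1\{U>t\}}{K^{(A)}(t,X)},$$
respectively. Both satisfy $E(Y\mid X,A)=S^{(A)}(t\mid X)$. Given weights $w_i$ and estimates $\hat Y_i$,
$$\hat S^{(a)}(t)=\frac{\sum_{A_i=a}w_i\hat Y_i}{\sum_{A_i=a}w_i},\qquad \hat\Delta(t)=\hat S^{(1)}(t)-\hat S^{(0)}(t).\tag{1}$$

A nonnegative, nonzero vector $h$ defines a target population within the sample, with
$$S_h^{(a)}(t)=\frac{\sum_ih_iS^{(a)}(t\mid X_i)}{\sum_ih_i},\qquad \Delta_h(t)=S_h^{(1)}(t)-S_h^{(0)}(t).$$
The overlap population has $h_i=e_i(1-e_i)$, where $e_i=e(X_i)$. Its effective size is $N_X=\sum_ie_i(1-e_i)$, and $N=EN_X$. Replacing sums by expectations gives $S^{(a)}_{OW}$ and $\Delta_{OW}$. Doing so with $h_i=1$ gives $S^{(a)}_{IPTW}$ and $\Delta_{IPTW}$.

*Conditional Propensity Scores*

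Conditioning on the sufficient statistic of the logistic model eliminates $\beta$, as Rosenbaum [11, 12] proposed for testing and for weighting. With continuous covariates that statistic typically reveals every treatment. Barber and Janson [13] avoided this degeneracy in goodness-of-fit testing by adding noise, and Step 1 uses their idea. The treatments may still be strongly dependent after Step 1. Steps 2 and 3 control this dependence.

Fix $\eta\in(0,1)$ and let $\sigma=n^{-3}$. Let $\mathbf A=(A_1,\dots,A_n)$, and let $\Pi$ project $\mathbb R^n$ onto the column space of the covariate matrix. For a distribution $\nu$ on $\{0,1\}^n$ with marginals $\nu_i$, define
$$\Psi(\nu)=(1-\eta)\sum_i\mathrm{Ent}(\nu_i)-\mathrm{Ent}(\nu),$$
where Ent is Shannon entropy.

1. Draw a standard normal vector $Z$ and set $V=\Pi(\mathbf A+\sigma Z)$. Define $\mu_V(\mathbf a)\propto\exp\{-\|V-\Pi\mathbf a\|^2/(2\sigma^2)\}$ on $\{0,1\}^n$.
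2. Among all finite mixture representations $\mu_V=\sum_kq_k\nu^k$, choose one that minimizes $\sum_kq_k\Psi(\nu^k)$.
3. Draw the label $k$ with probability $q_k\nu^k(\mathbf A)/\mu_V(\mathbf A)$. Set $R=(V,k)$ and $\pi_i=\nu^k(a_i=1)$.

We call $\pi_i$ the conditional PS and $w_i=|A_i-\pi_i|$ the *conditional overlap weight*. Neither uses the outcomes. In Theorems 1 and 2, $h_i=\pi_i(1-\pi_i)$ and $N_\pi=\sum_ih_i$.

**Theorem 1.** *Assume (B1), let $n\ge2$, and condition on arbitrary covariates $X_1,\dots,X_n$. There is a joint law $Q$ of the data and $R$ that preserves the law of the data, is within total variation distance $n^{-3/2}$ of the actual joint law, and has properties (a) and (b).*

*(a) $Q(A_i=1\mid R)=\pi_i$. For all bounded functions $f_i$, which may depend on $R$,*
$$E_Q\Big[\exp\sum_if_i(O_i)\,\Big|\,R\Big]\le\prod_i\Big(E_Q\Big[\exp\frac{f_i(O_i)}{1-\eta}\,\Big|\,R\Big]\Big)^{1-\eta}.\tag{2}$$

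*(b) With $\Lambda=3p\log n/\eta$,*
$$E_Q\sum_i|\pi_i-e_i|\le\sqrt{8N_X\Lambda}+\Lambda.$$

*(c) Suppose also that the censoring scores are known and at least $\kappa>0$ on $[0,1]$. Define*
$$\tilde S^{(a)}(t)=1-\frac1{N_\pi}\sum_{A_i=a}\frac{w_i\delta_i1\{U_i\le t\}}{K^{(a)}(U_i,X_i)}.$$
*Let $u\ge1$ and $s=[u/\{(1-\eta)\kappa N_\pi\}]^{1/2}$. With actual probability at least $1-2e^{-u}-n^{-3/2}$, either $s>1$ or*
$$\max_{a}\sup_{t\le1}\big|\tilde S^{(a)}(t)-S_h^{(a)}(t)\big|\le14\,s.$$

Independent assignment would give (2) with $\eta=0$. Chernoff and Bernstein bounds for a randomized experiment therefore carry over, with their exponents multiplied by $1-\eta$. The dimension does not affect the validity of (a) or (c). It affects only how much of the overlap population remains, and by (b) almost all of it remains when $p\log n=o(\eta N_X)$.

*Combining Conditional Overlap Weights and Debiased Censoring Weights*

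Censored Weibull regression has no low-dimensional sufficient statistic, so the censoring scores need another method. We use two devices, defined in full in Web Appendix 2.

The first device produces estimates of the coefficient vector whose bias is smaller than $n^{-2}$. It runs averaged stochastic gradient iterations [14] at the nodes of a tree. As in Firth's method [15], the estimating equation is adjusted for bias. Each node estimates its adjustment from the variation among its children, and each level of the tree reduces the bias bound by a power of $n$.

The second device is the generalized jackknife [16], which converts independent copies of these estimates into a nearly unbiased estimate of $1/K^{(a)}$. Rotating the roles of blocks of subjects avoids any first-order loss from sample splitting.

For Theorem 2, we divide the sample into $G$ equal groups, nested in those blocks, and compute the conditional PS separately in each group. We insert the conditional overlap weights and debiased censoring weights in (1), and define
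$$\mathrm{SE}^2=\frac{\sum_iw_i^2\{\hat Y_i-\hat S^{(A_i)}(t)\}^2}{N_\pi^2},\qquad \sigma_0^2=\frac{E\big[\{A-e(X)\}^2\{Y-S_{OW}^{(A)}(t)\}^2\big]}{E[e(X)\{1-e(X)\}]}.$$
The quantity $\sigma_0^2/N$ is the usual asymptotic variance of the OW estimator that uses the true propensity and censoring scores.

**Theorem 2.** *Assume (B1)–(B3) and $p\log n=o(N)$. Let $\eta\to0$ and $G\to\infty$ slowly enough that $G\le n^{\varepsilon/2}$ and $Gp\log n=o(\eta N)$. For fixed $t$ and either estimator I or II:*

*(a) $N_\pi/N\to1$ and $\sum_i|h_i/N_\pi-e_i(1-e_i)/N_X|\to0$ in probability.*

*(b) The Lévy distance between the law of $\sqrt N\{\hat\Delta(t)-\Delta_h(t)\}$ and $\mathcal N(0,\sigma_n^2)$ tends to zero, for some $\sigma_n^2\le\sigma_0^2+o(1)$.*

*(c) $N\,\mathrm{SE}^2-\sigma_0^2\to0$ in probability. If $\sigma_0$ is bounded away from zero, then $\hat\Delta(t)\pm1.96\,\mathrm{SE}$ covers $\Delta_h(t)$ with asymptotic probability at least 95%.*

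The interval is for $\Delta_h(t)$. By (a), $\Delta_h(t)-\Delta_{OW}(t)\to0$, but not necessarily at rate $N^{-1/2}$. The two are equal when the conditional survival difference does not vary with $X$, in particular under no treatment effect.

With less extreme scores, we can also apply the two devices to the logistic model and keep the usual estimands.

**Theorem 3.** *Assume (B1)–(B3) and $|\beta^TX|\le c_n$ for a known $c_n=o(\log n)$. Let $w$ be the true IPTW or OW weight. Form estimator I or II by debiasing each summand of the numerator and denominator in (1). Then, for fixed $t$,*
$$\hat\Delta(t)-\Delta_w(t)=\frac1n\sum_i\varphi(O_i)+o_P(n^{-1/2}),\qquad \varphi=\frac{F+E(\dot F)^TH^{-1}\psi}{E(Aw)}.$$
*Here $F=(2A-1)w\{Y-S_w^{(A)}(t)\}$, $\dot F$ is its gradient in the model coefficients with $S_w^{(a)}$ held fixed, $\psi$ is the score in Web Appendix 2, and $H=E(\psi\psi^T)$. The estimator is asymptotically normal if $\mathrm{Var}(\varphi)$ is bounded away from zero. It requires $O(np)$ operations and $O(n)$ one-dimensional integrals.*

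This is the influence function that M-estimation gives for fixed $p$, except that the censoring score omits times before $1/\log n$.

## ANALYTICAL STUDIES

*Maximum likelihood weights*

Exact mean balance does not protect ordinary OW against many covariates.

**Proposition 1.** *Let $p$ be even, with $p/\sqrt n\to\infty$ and $p\le n^{1-\varepsilon}/2$. There are distributions satisfying (B1)–(B3) for a fixed $B$, with $e(X)=1/4$ and no treatment effect at any $X$, for which OW with the maximum likelihood PS and the true censoring scores gives*
$$\hat\Delta(t)=\{1+o_P(1)\}\,\frac{p}{18n}.$$

The error exceeds $n^{-1/2}$ by an unbounded factor. It cannot be attributed to a change of target, since the effect is zero in every population.

*A limit for all methods*

**Proposition 2.** *For every integer $k\ge1$ there is $\tau>0$ with the following property. For each $p$ and $n=kp$, there is a fixed $n\times p$ covariate matrix such that any procedure reporting a population $h$ and an estimate $\hat\Delta$ has*
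$$P\{|\hat\Delta-\Delta_h(t)|\ge\tau/2\}\ge1/2$$
*under some distribution with no censoring and logistic PS in $[1/4,3/4]$.*

In this example $N_X$ is of order $n$. Thus, in the setting of Theorem 1, $p\log n=o(N_X)$ suffices for the rate $N_X^{-1/2}$, whereas consistency can fail at any fixed positive ratio $p/N_X$.

## DISCUSSION

OW gains precision by allowing the data to determine the target population. We have shown that a further, vanishingly small change of population removes the bias caused by estimating a large logistic model. This holds without strict overlap, a model for treatment effect heterogeneity, or any restriction on the covariates. The restrictions (B2) and (B3) enter only when censoring scores are estimated.

Several limitations remain. The conditional PS is defined through an optimization over distributions on $2^n$ assignments, so Theorems 1 and 2 establish what is statistically possible and do not supply a practical algorithm. The method of Theorem 3 runs in linear time, but its constants are very large. We make no claim about performance at ordinary sample sizes. Both models must be correct, and extreme censoring scores are excluded. With estimated censoring scores our results are pointwise in time. Finally, a factor of $\log n$ separates our sufficient and necessary conditions.

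## WEB MATERIAL

### Web Appendix 1: Proof of Theorem 1

By Carathéodory's theorem, Step 2 needs at most $2^n+1$ components. It therefore minimizes a continuous function over a compact set, and a minimizer can be chosen measurably in $V$. Write KL for Kullback–Leibler divergence and MI for mutual information.

*The law $Q$.* Let $z=(\beta^TX_i)_{i\le n}$, so that $\Pi z=z$. Define $Q$ by adding $\sigma^2z$ to $V$ in Step 1 and changing nothing else. Given $\mathbf A$, this shifts a normal vector by $\sigma\|z\|\le n^{-3/2}$ standard deviations, which bounds the total variation distance.

Under $Q$, the conditional probability of $\mathbf a$ given $V$ is proportional to
$$\exp\{z^T\mathbf a-\|V-\Pi\mathbf a-\sigma^2z\|^2/(2\sigma^2)\}\ \propto\ \mu_V(\mathbf a),$$
because $z^T\Pi\mathbf a=z^T\mathbf a$. By Step 3, $\mathbf A$ given $R$ has law $\nu=\nu^k$.

*Part (a).* Let $\lambda\ll\nu$. For small $r>0$, write $\nu=r\lambda+(1-r)\nu'$ with $\nu'$ a distribution. Splitting $\nu$ in this way cannot improve the minimum in Step 2, so $r\Psi(\lambda)+(1-r)\Psi(\nu')\ge\Psi(\nu)$. Apply the identity
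$$\mathrm{Ent}(\nu)-r\,\mathrm{Ent}(\lambda)-(1-r)\mathrm{Ent}(\nu')=r\,\mathrm{KL}(\lambda\|\nu)+(1-r)\mathrm{KL}(\nu'\|\nu)$$
to $\nu$ and to each of its marginals. Since $\mathrm{KL}(\nu'\|\nu)=O(r^2)$, dividing by $r$ and letting $r\to0$ gives
$$(1-\eta)\sum_i\mathrm{KL}(\lambda_i\|\nu_i)\le\mathrm{KL}(\lambda\|\nu).\tag{3}$$

Inequality (3) is a form of entropic independence [17]. Decompositions of a measure into well-behaved components at small entropy cost were developed by Austin [18] and Eldan [19]. The next step is the usual duality between entropy and product inequalities [20].

The Gibbs variational formula and (3) give
$$\log E_\nu e^{\sum_if_i(A_i)}\le\sum_i\max_{\lambda_i}\{E_{\lambda_i}f_i-(1-\eta)\mathrm{KL}(\lambda_i\|\nu_i)\}=(1-\eta)\sum_i\log E_{\nu_i}e^{f_i/(1-\eta)}.$$
Given $(\mathbf A,R)$, the outcomes are independent and the law of the $i$th depends only on $(X_i,A_i)$. For general $f_i(O_i)$, apply the display to $\log E(e^{f_i}\mid A_i)$ and then use Jensen's inequality. This proves (2). The argument also allows each $O_i$ to carry an independent auxiliary variable.

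*Part (b).* The trivial representation is allowed in Step 2, so $E_Q\Psi(\nu)\le E_Q\Psi(\mu_V)$. Equivalently,
$$\mathrm{MI}(\mathbf A;R)-(1-\eta)\sum_i\mathrm{MI}(A_i;R)\le\mathrm{MI}(\mathbf A;V)-(1-\eta)\sum_i\mathrm{MI}(A_i;V).$$
The $A_i$ are independent, so $\sum_i\mathrm{MI}(A_i;R)\le\mathrm{MI}(\mathbf A;R)$. Since $\mathrm{Cov}(\mathbf A)\preceq I/4$ and the normal law maximizes entropy for a given covariance,
$$\eta\sum_i\mathrm{MI}(A_i;R)\le\mathrm{MI}(\mathbf A;V)\le\frac p2\log\Big(1+\frac1{4\sigma^2}\Big)\le3p\log n.$$
Hence $E_Q\sum_id_i\le\Lambda$, where $d_i$ is the divergence of Bernoulli($\pi_i$) from Bernoulli($e_i$).

If $e_i\le1/2$, the inequality $(\sqrt{\pi_i}-\sqrt{e_i})^2\le d_i$ gives
$$|\pi_i-e_i|\le2\sqrt{e_id_i}+d_i\le\sqrt{8e_i(1-e_i)d_i}+d_i.$$
The case $e_i>1/2$ is symmetric. Summing and applying Cauchy–Schwarz proves (b).

*Part (c).* Work under $Q$ given $R$, fix $a$, and put $\kappa'=(1-\eta)\kappa$ and $\bar F=1-S_h^{(a)}$. Draw $T_i'$ uniformly between $\bar F(T_i-)$ and $\bar F(T_i)$. For subjects in group $a$ with $h_i>0$, almost surely $T_i\le t$ if and only if $T_i'\le\bar F(t)$. Subjects with $h_i=0$ have weight zero.

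For an interval $D\subset[0,1]$, let
$$\Xi(D)=\sum_i1\{A_i=a\}\,w_i\delta_i\,1\{T_i\le1,\ T_i'\in D\}/K^{(a)}(T_i,X_i).$$
The summands lie in $[0,1/\kappa]$, and $E\,\Xi(D)\le N_\pi|D|$. Inserting Bernstein's moment generating function bound [21] in (2) shows that, with probability at least $1-2e^{-x}$,
$$|\Xi(D)-E\,\Xi(D)|\le\sqrt{2N_\pi|D|x/\kappa'}+x/(3\kappa').$$

Suppose $s\le1$, and let $j_*\ge1$ be the least integer with $2^{-j_*}\le s$. Apply this bound to all dyadic intervals of length $2^{-j}$, $1\le j\le j_*$, with $x=u+2j\le(2j+1)u$. The total failure probability is less than $e^{-u}$.

An initial interval ending at a grid point below 1 is a union of at most one dyadic interval per level. Since $s\le2^{1-j}$ for $j\le j_*$, its deviation is at most
$$N_\pi s\sum_{j\ge1}\Big\{\sqrt{2^{1-j}(2j+1)}+2^{1-j}(2j+1)/3\Big\}\le13N_\pi s.$$
The interval $[0,1]$, made of two intervals at level 1, obeys the same bound. Monotonicity between grid points adds at most $N_\pi2^{-j_*}\le N_\pi s$. A union bound over $a$ and the total variation bound complete the proof. ∎

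### Web Appendix 2: Debiased Scores

*Estimating equations.* The log hazard of censoring at time $v$ in group $a$ is $\vartheta_a^T(X,\log v)$. Here $\vartheta_a$ consists of $\theta_a$, with $\log\gamma_a$ added to its intercept, and $\gamma_a-1$. Stack $\vartheta_0,\vartheta_1$ into $\vartheta$, with true value $\vartheta^*$.

For $v\in[1/\log n,1]$, let $z_v$ equal $1\{U\ge v\}(X,\log v)$ in the coordinates of group $A$ and zero elsewhere. Put $g_v=\exp$ and $\xi=(1-\delta)1\{1/\log n\le U\le1\}z_U$. The score is
$$\psi(O;\vartheta)=\xi-\int z_v\,g_v(z_v^T\vartheta)\,dv.$$
For Theorem 3, append $\beta$ to $\vartheta$ and $AX$ to $\xi$. Also add one point of unit mass to the range of $v$, at which $z_v$ is $X$ in the coordinates of $\beta$ and $g_v$ is the logistic function. In both cases $\psi=\psi(O;\vartheta^*)$ satisfies
$$E\psi=0,\qquad E(\psi\psi^T)=H=E\int z_vz_v^Tg_v'(z_v^T\vartheta^*)\,dv.$$

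Each true index $z_v^T\vartheta^*$ lies in a known interval $[-c,c]$ with $c=o(\log n)$. Let $\mathrm{clip}_c$ be a smooth function equal to the identity on $[-c,c]$, with slope in $[0,1]$, values in $[-c-1,c+1]$, and derivatives bounded independently of $c$. Replace $g_v'$ by $g_v'\circ\mathrm{clip}_c$, keeping $g_v(0)$ fixed. This changes neither $\psi$ nor $H$.

Set $L=\lceil10/\varepsilon\rceil$. For a known $b=n^{o(1)}\ge2$, we then have:

- **(C1)** $\|\xi\|^2,\|z_v\|^2\le bn^{1-\varepsilon}$; $E\xi\xi^T,\,Ez_vz_v^T\preceq bI$; and $E\int z_vz_v^T\,dv\succeq I/b$.
- **(C2)** $|z_v^T\vartheta^*|,|g_v(0)|\le b$; $g_v'\ge1/b$; and $|g_v^{(j)}|\le b$ for $1\le j\le L+1$.

The lower bound in (C1) follows from (B3), since $1$ and $\log v$ are linearly independent on $[1/2,1]$. For the censoring model alone, the same argument gives $\|H^{-1}\|=O(1)$.

Below, $x\lesssim y$ means $x\le Cb^Cy$ for a constant $C$. A quantity is *negligible* if it, or its $L^2$ norm, is $O(n^{-k})$ for every $k$. We ignore rounding of block and group sizes.

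*The jackknife.* For points $u_1,\dots,u_L$, let $\bar u_D$ be the mean over $D\subset\{1,\dots,L\}$, and define
$$\mathcal Jf(u_1,\dots,u_L)=\sum_{j=1}^L\Big(\prod_{l\le L,\ l\ne j}\frac j{j-l}\Big)\binom Lj^{-1}\sum_{|D|=j}f(\bar u_D).$$
The products are the Lagrange weights that extrapolate a polynomial in $1/j$ of degree below $L$ to zero. For affine $f$, $\mathcal Jf=f(\bar u)$.

Suppose the $u_l$ are independent and identically distributed (i.i.d.) with mean $u^*$. The central moments of $\bar u_D$ of orders $1,\dots,L$ are then polynomials in $1/|D|$ of degree below $L$ with no constant term. Taylor's theorem gives
$$|E\mathcal Jf-f(u^*)|\le C\sup\|f^{(L+1)}\|\;E\|u_1-u^*\|^{L+1}.\tag{4}$$

Let $\rho=n^{-\varepsilon/10}$. Let $\chi$ be a smooth function into $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define
$$c_v(u_1,\dots,u_L)=\Big\{\frac1L\sum_lg_v(u_l)-\mathcal Jg_v\Big\}\,\chi\Big(\rho^{-6}\sum_l(u_l-\bar u)^2\Big).$$
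The expression in braces vanishes for affine functions. Subtracting a tangent line from $g_v$ therefore shows that, everywhere,
$$|c_v|\lesssim\rho^6,\qquad\|\nabla c_v\|\lesssim\rho^3.\tag{5}$$

*The algorithm.* Take $L$ complete $L$-ary trees of height $L$, and let $M-1$ be their total number of nodes. Divide the sample into $M$ equal blocks. Divide each block into $J=\lceil1/\rho\rceil$ batches of size $m\asymp n\rho$.

To compute weights for block $r$, assign the other blocks to the nodes, with blocks $r+1,\dots,r+L$ (mod $M$) at the roots. Each node starts from $\vartheta_0=0$ and iterates
$$\vartheta_{s+1}=\vartheta_s+\alpha\Big[P_s\Big\{\psi(O;\vartheta_s)+\int z_v\,c_v(z_v^T\vartheta_s^{(1)},\dots,z_v^T\vartheta_s^{(L)})\,dv\Big\}+\frac{\rho Z_s}{\sqrt m}\Big].\tag{6}$$
Subscripts on $\vartheta$ now count iterations. The step size is $\alpha=1/(3b^2)$, $P_s$ averages over the node's $s$th batch, and the $Z_s$ are independent standard normal vectors. The $\vartheta_s^{(l)}$ are the iterates of the node's children. Leaves omit the term with $c_v$.

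Let $\bar\vartheta^1,\dots,\bar\vartheta^L$ be the averages of the root iterates over $J_0\le s<J$, where $J_0=\lceil\rho^{-1/2}\rceil$.

Consider a function $f(O;\Gamma^T\vartheta)$. The matrix $\Gamma=\Gamma(O)$ has at most three columns, each satisfying the upper bounds on $z_v$ in (C1), and the derivatives of $f(O;\cdot)$ through order $L+1$ are $\lesssim1$. Write $f_i$ for its value at $(O_i,\vartheta^*)$ and $\dot f_i$ for its gradient in $\vartheta$ there. For $i$ in block $r$, its debiased value is
$$\hat f_i=\mathcal Jf(O_i;\cdot)\,(\Gamma_i^T\bar\vartheta^1,\dots,\Gamma_i^T\bar\vartheta^L).$$

The inverse censoring score at time $v\le1$ has this form. It equals $\exp\{v^{1+u_2}e^{u_1}/(1+u_2)\}$ with $u_1=\theta_A^TX+\log\gamma_A$ and $u_2=\gamma_A-1$, and we cut it off smoothly outside a neighborhood of the known range of $(u_1,u_2)$. In Theorem 3, the PS weights are cut off in the same way, with third index $\beta^TX$.

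**Proposition 3.** *Let $|\omega_i|\le1$ be random coefficients. Suppose the data and coefficients of each block are jointly independent of the other blocks and of the noise in (6). Let $\omega_i^\circ=\omega^\circ(O_i)$ be bounded by 1, and put $\mathbf d=E(\omega^\circ\dot f)$. Then $\max_i|\hat f_i-f_i|=o_P(1)$ and*
$$\sum_i\omega_i(\hat f_i-f_i)=\mathbf d^TH^{-1}\sum_i\psi_i+O_P(\mathcal E),$$
*where*
$$\mathcal E=\rho^{1/5}\big\{\|\omega\|+(nE\omega^{\circ2})^{1/2}\big\}+\frac1n+\|H^{-1}\|^{1/2}\Big\|\frac1n\sum_i\dot f_i\dot f_i^T\Big\|^{1/2}\|\omega-\omega^\circ\|.$$

A law has *Poincaré constant* $c$ if $\mathrm{Var}\,F\le cE\|\nabla F\|^2$ for all smooth Lipschitz $F$. We use the following standard facts [21, 22]. The standard normal law has constant 1. A product law has the largest constant of its factors. A 1-Lipschitz function has exponential tails about its mean on the scale $\sqrt c$.

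We also use the matrix Chernoff bound [23]. For a sum $\Sigma$ of independent positive semidefinite $q\times q$ matrices, each of norm at most $\ell$, it gives $E\|\Sigma\|\le2\|E\Sigma\|+\ell\log q$.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be i.i.d. centered vectors with $\|\zeta_j\|\le1$ and $mE\zeta_1\zeta_1^T\preceq vI$. Let $Z$ be an independent standard normal vector. Then $\sum_j\zeta_j+Z$ has Poincaré constant $1+3v$.*

*Proof.* Put $\tilde F(x)=EF(x+Z)$. The Hermite expansion provides tensors $T_k(x)$ such that
$$\tilde F(x+\zeta)-\tilde F(x)=\sum_{k\ge1}\frac{\langle T_k,\zeta^{\otimes k}\rangle}{k!},\qquad\mathrm{Var}\,F(x+Z)=\sum_{k\ge1}\frac{\|T_k\|^2}{k!}.$$
Since $(\zeta\zeta^T)^{\otimes k}\preceq\zeta\zeta^T\otimes I$, we have $E\langle T_k,\zeta_1^{\otimes k}\rangle^2\le\|T_k\|^2v/m$. Cauchy–Schwarz and the normal Poincaré inequality give
$$E\{\tilde F(x+\zeta_1)-\tilde F(x)\}^2\le(e-1)\frac vm\,E\|\nabla F(x+Z)\|^2.$$
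By Jensen's inequality and $E\zeta_1=0$, the density of $\zeta_1+Z$ is at least $e^{-1/2}$ times that of $Z$. Take $x=\sum_{j>1}\zeta_j$ and apply the Efron–Stein inequality [21]:
$$\mathrm{Var}\,\tilde F\Big(\sum_j\zeta_j\Big)\le(e-1)\sqrt e\,v\,E\Big\|\nabla F\Big(\sum_j\zeta_j+Z\Big)\Big\|^2.$$
The variance given $\sum_j\zeta_j$ adds at most $E\|\nabla F\|^2$, and $(e-1)\sqrt e<3$. ∎

*Proof of Proposition 3.* We begin with two bounds for a single batch. Separating mean and variance, and using (C1) with $n^{1-\varepsilon}/m\to0$, gives
$$E\Big\|P_s\int z_vy_v\,dv\Big\|^2\lesssim E\int y_v^2\,dv\tag{7}$$
for scalar functions $y_v(O)$. Next let $0\le y_v\le b$ and $\hat H=P_s\int z_vz_v^Ty_v\,dv$. For fixed $x$, the same separation gives $E\|\hat Hx\|^2\le3b^2x^T(E\hat H)x$. Therefore
$$E\|(I-\alpha\hat H)x\|^2\le\|x\|^2-\alpha x^T(E\hat H)x.\tag{8}$$
Since $g_v'\ge1/b$, the map $\vartheta\mapsto\vartheta+\alpha P_s\psi(O;\vartheta)$ contracts $L^2$ distances by the factor $\lambda=1-1/(6b^4)$, for inputs independent of the batch.

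We compare (6) with an *ideal recursion* $\vartheta_s^\circ$ that uses the same data and noise, with three changes. It starts at $\vartheta^*$. It replaces $g_v$ in $\psi$ by the bounded function $g_v^\circ=g_v\circ\mathrm{clip}_{b+1}$. Finally, it subtracts from the bracket in (6) its expectation, denoted by $d_s^k$ at a node of height $k$. Thus $E\vartheta_s^\circ=\vartheta^*$ at every node. The children of a node are i.i.d.

*Step 1: the ideal recursion is concentrated.* Let $\Theta_s$ collect all ideal iterates, together with the partial sums $(J-J_0)^{-1}\sum_{J_0\le j<s}\vartheta_j^\circ$ at the roots. Given $\Theta_s$, the nodes update independently. Each update is a constant plus $\alpha\rho m^{-1/2}(\sum_j\zeta_j+Z)$, where the $\zeta_j$ are centered, $\|\zeta_j\|^2\lesssim\rho^7$, and $\|mE\zeta_j\zeta_j^T\|\lesssim\rho^{-2}$. By Lemma 1, the conditional law of $\Theta_{s+1}$ has Poincaré constant $c_*\lesssim1/m$.

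Let $\mathcal D$ be the Jacobian of $\Theta_s\mapsto\Theta_{s+1}$. Its diagonal blocks are nonexpansive in $L^2$ by (8). The blocks linking children to parents are $\lesssim\rho^3$ by (5) and (7). The partial sums contribute $1/(J-J_0)$. Hence $E\|\mathcal Dx\|^2\le(1+3/J)^2\|x\|^2$ for large $n$, and by Cauchy–Schwarz,
$$\big\|\nabla E\{F(\Theta_{s+1})\mid\Theta_s\}\big\|^2\le(1+3/J)^2\,E\{\|\nabla F(\Theta_{s+1})\|^2\mid\Theta_s\}.$$
By the law of total variance, the Poincaré constants $C_s$ of $\Theta_s$ satisfy $C_{s+1}\le c_*+(1+3/J)^2C_s$, with $C_0=0$. Thus
$$C_s\lesssim J/m\lesssim1/(n\rho^2)\qquad(s\le J).\tag{9}$$

For any fixed $z$ with $\|z\|^2\lesssim n^{1-\varepsilon}=n\rho^{10}$, it follows that $z^T(\vartheta_s^\circ-\vartheta^*)$ has exponential tails on a scale $\lesssim\rho^4$. The same holds for the root averages. Consequently, at ideal iterates, interchanging $g_v$ and $g_v^\circ$ has a negligible effect. So does inserting or removing a cutoff at scale $\rho^3$.

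*Step 2: the subtracted expectations are small.* Couple an ideal tree of height $k$ with the tree of height $k-1$ obtained by deleting its leaves and rerunning the ideal recursion. Write $\vartheta_s^{\circ k}$ and $\vartheta_s^{\circ,k-1}$ for the two root iterates. Let $a_k$ be the maximum over $s$ of their $L^2$ distance.

Subtracting expectations centers their difference, which cannot increase its $L^2$ norm. The children of the two roots are coupled in the same manner, one level lower. By contraction, (5) and (7), the distance at step $s+1$ is at most $\lambda$ times the distance at step $s$, plus a term $\lesssim\rho^3a_{k-1}$, plus a negligible term. For $k=1$, the middle term is $\lesssim\rho^6$. By induction, $a_k\lesssim\rho^{3k}$.

Now let $k\ge1$ and take $O$ independent of the iterates. By (4) and Step 1, the conditional mean of the adjustment $c_v$ given $O$ is
$$E\{g_v(z_v^T\vartheta_s^{\circ,k-1})\mid O\}-g_v(z_v^T\vartheta^*),$$
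up to an error $\lesssim\rho^{4L}$. Since $E\psi=0$,
$$d_s^k=E\int z_v\{g_v(z_v^T\vartheta_s^{\circ,k-1})-g_v(z_v^T\vartheta_s^{\circ k})\}\,dv$$
up to an error of the same order. By (7), $\|d_s^k\|\lesssim a_k+\rho^{4L}\lesssim\rho^{3k}$. For leaves, $\|d_s^0\|\lesssim1$.

*Step 3: the actual recursion follows the ideal one.* Let $r_k(s)$ be their $L^2$ distance at a node of height $k$, and put $r_{-1}=0$. Conditions (C1) and (C2) give $r_k(0)=\|\vartheta^*\|\lesssim1$. Contraction, (5), (7) and Step 2 give
$$r_k(s+1)\le\lambda r_k(s)+Cb^C\{\rho^3r_{k-1}(s)+\rho^{3k}\}.$$
By induction on $k$, $r_k(s)\lesssim\rho^{3k}+\{(1+\lambda)/2\}^s$. For $s\ge J_0$ the last term is negligible. The actual and ideal root averages therefore differ in $L^2$ by $\lesssim\rho^{3L}\le n^{-3}$.

Replacing the actual averages by the ideal ones changes the $\hat f_i$ by a total of $O_P(1/n)$. We make this replacement from now on.

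*Step 4: the root averages are asymptotically linear.* At a root, write $D_s=\vartheta_s^\circ-\vartheta^*$ and $\hat H_s=P_s\int z_vz_v^Tg_v'(z_v^T\vartheta^*)\,dv$. Then
$$D_{s+1}=(I-\alpha H)D_s+\alpha(P_s\psi+\rho m^{-1/2}Z_s+R_s).\tag{10}$$
Up to a negligible term, $R_s$ is $-(\hat H_s-H)D_s$ plus the centered version of $P_s\int z_vy_v\,dv$. Here $y_v$ is $c_v$ minus the first-order Taylor remainder of $g_v$ at $z_v^T\vartheta^*$, with that remainder cut off at scale $\rho^3$. It satisfies the bounds (5).

Fix a unit vector $x$. By Step 1, $x^T(\hat H_s-H)D_s$ has second moment $\lesssim\rho^8/m$. Given $\Theta_s$, the variable $x^TP_s\int z_vy_v\,dv$ has variance $\lesssim\rho^{12}/m$. Its conditional mean is Lipschitz in $\Theta_s$ with constant $\lesssim\rho^3$, so by (9) that mean has variance $\lesssim\rho^4/n$. Hence $\|x^TR_s\|_{L^2}\lesssim\rho^2/\sqrt n$.

Unrolling (10), with $\|I-\alpha H\|\le\lambda$, now gives $\|x^TD_s\|_{L^2}\lesssim m^{-1/2}$. Average (10) over $J_0\le s<J$, and let $\bar D$ be the average of $D_s$. In direction $x$, the telescoping term is $\lesssim1/(J\sqrt m)\lesssim\sqrt{\rho/n}$, and the added noise is $\lesssim\rho/\sqrt n$. Replacing the mean of $\psi$ over these batches by its mean $\bar\psi$ over the whole block costs $\lesssim\sqrt{J_0/(Jn)}$. Therefore
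$$\|x^T(\bar D-H^{-1}\bar\psi)\|_{L^2}\lesssim\rho^{1/4}/\sqrt n.\tag{11}$$

*Step 5: the weighted sums.* Condition on block $r$ and its coefficients. Write
$$\hat f_i-f_i=\dot f_i^T\,\frac1L\sum_l\bar D^l+q_i,$$
where $l$ runs over the roots. By (4), the conditional mean of $q_i$ is $\lesssim\rho^{4L}\le n^{-4}$.

After a cutoff at scale $\rho^3$, $q_i$ is Lipschitz in its indices with constant $\lesssim\rho^3$. Thus $\sum_{i\in r}\omega_iq_i$ is Lipschitz in $\Theta_J$ with constant $\lesssim\rho^3\|\omega\|\,\|\sum_i\Gamma_i\Gamma_i^T\|^{1/2}$. The matrix Chernoff bound gives $E\|\sum_i\Gamma_i\Gamma_i^T\|\lesssim n$. By (9), the sum is $O_P(b^C\rho^2\|\omega\|+1/n)$.

Let $\mathbf d_r=\sum_{i\in r}\omega_i\dot f_i$, so that $\|\mathbf d_r\|=O_P(b^C\sqrt n\|\omega\|)$. Let $\bar\psi_r$ be the mean of $\psi$ over the $L$ root blocks. By (11),
$$\sum_{i\in r}\omega_i(\hat f_i-f_i)=\mathbf d_r^TH^{-1}\bar\psi_r+O_P(\rho^{1/5}\|\omega\|+1/n).$$
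The vector $H^{-1}\bar\psi_r$ is independent of $\mathbf d_r$, with mean zero and covariance $MH^{-1}/(Ln)$. Also,
$$\Big\|\mathbf d_r-\frac nM\mathbf d\Big\|\le\Big\|\sum_i\dot f_i\dot f_i^T\Big\|^{1/2}\|\omega-\omega^\circ\|+O_P\big\{b^C(n^{1-\varepsilon}\,nE\omega^{\circ2})^{1/2}\big\}.$$
Replacing $\mathbf d_r$ by $n\mathbf d/M$ therefore costs $O_P(\mathcal E)$. Each block serves as a root exactly $L$ times, so $\sum_r(n/M)\bar\psi_r=\sum_i\psi_i$. This proves the expansion. The bound on $\max_i|\hat f_i-f_i|$ follows from Step 1 and a union bound. ∎

### Web Appendix 3: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Use the law $Q$ independently in each group. This changes probabilities by at most $Gn^{-3/2}\to0$. The observations remain i.i.d., and so do the groups. Let $\mathcal R$ consist of all covariates and all the variables $R$. By (B2), $Y$ is bounded.

Summing Theorem 1(b) over groups gives
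$$E\sum_i|\pi_i-e_i|\le\sqrt{8NG\Lambda}+G\Lambda=o(N).\tag{12}$$
Also $N/G\to\infty$, $\mathrm{Var}(N_X)\le N$, and $|h_i-e_i(1-e_i)|\le|\pi_i-e_i|$. These facts prove (a). They likewise give $S_h^{(a)}(t)-\mu_a=o_P(1)$, where $\mu_a=S_{OW}^{(a)}(t)$.

*Expansion.* Define
$$W_i=(A_i-\pi_i)(Y_i-\mu_{A_i})-h_i\{S^{(1)}(t\mid X_i)-\mu_1-S^{(0)}(t\mid X_i)+\mu_0\}.$$
The subtracted term is the conditional mean of the first, so $E(W_i\mid\mathcal R)=0$.

Expanding (2) to second order shows that the variance of a sum given $\mathcal R$ is at most $(1-\eta)^{-1}$ times the sum of the conditional variances. In particular, the denominators in (1) equal $N_\pi+O_P(\sqrt N)$. With (12), it also gives
$$\mathrm{Var}\sum_iW_i\le\frac1{1-\eta}\sum_iE\{(A_i-\pi_i)^2(Y_i-\mu_{A_i})^2\}=N\sigma_0^2+o(N).\tag{13}$$

Apply Proposition 3 with $f=Y$, $\omega_i=A_i-\pi_i$ and $\omega_i^\circ=A_i-e_i$. Here $\|H^{-1}\|=O(1)$, the matrix Chernoff bound gives $\|n^{-1}\sum_i\dot f_i\dot f_i^T\|=O_P(1)$, and $\|\omega-\omega^\circ\|^2=o_P(N)$ by (12). Hence
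$$\sum_i(A_i-\pi_i)(\hat Y_i-Y_i)=-\sum_i\phi_i+o_P(\sqrt N),\qquad\phi=-\mathbf d^TH^{-1}\psi.$$
By Cauchy–Schwarz, $\|\mathbf d\|^2=O(N/n)$, and so $nE\phi^2=n\mathbf d^TH^{-1}\mathbf d=O(N)$. The same argument applies to each treatment group separately. It follows that
$$\Xi_a=\sum_{A_i=a}w_i(\hat Y_i-\mu_a)-N_\pi\{S_h^{(a)}(t)-\mu_a\}=O_P(\sqrt N).$$
With $N_a=\sum_{A_i=a}w_i$, we have exactly
$$\hat S^{(a)}(t)-S_h^{(a)}(t)=\frac{\Xi_a-(N_a-N_\pi)\{S_h^{(a)}(t)-\mu_a\}}{N_a}.$$
Consequently,
$$\sqrt N\{\hat\Delta(t)-\Delta_h(t)\}=\frac1{\sqrt N}\sum_i(W_i-\phi_i)+o_P(1).\tag{14}$$

*Variance.* We use the classical projection argument for estimated weights [24]. Let $\psi^+$ be the censoring score over all of $(0,1]$. Differentiating $E(Y\mid X,A)=S^{(A)}(t\mid X)$ in the censoring parameters gives $\mathbf d=-E\{(A-e)Y\psi^+\}$.

The covariance matrix of $\psi^+-\psi$ has norm at most a constant times $\int_0^{1/\log n}(1+\log^2v)\,v^{1/B-1}\,dv$, which tends to zero. Therefore $nE\{(A-e)Y\phi\}=nE\phi^2+o(N)$.

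Given $\mathcal R$ and the treatments, subjects are independent and each $\phi_i$ has mean zero. By (12) and Cauchy–Schwarz,
$$\mathrm{Cov}\Big(\sum_iW_i,\sum_i\phi_i\Big)=\sum_iE\{(A_i-\pi_i)Y_i\phi_i\}=nE\phi^2+o(N).$$
With (13), the variance of the leading term in (14) satisfies
$$\sigma_n^2\le\sigma_0^2-nE\phi^2/N+o(1)\le\sigma_0^2+o(1).$$

*Normality.* The sum in (14) consists of $G$ independent centered group sums. Consider one group. By (2) and Bernstein's bound, its sum of $W_i$ has conditional fourth moment at most $C\{(\sum h_i)^2+1\}$. Since $h_i\le E(|A_i-e_i|\mid\mathcal R)$, Jensen's inequality gives
$$E\Big(\sum h_i\Big)^2\le E\Big(\sum|A_i-e_i|\Big)^2=O(N^2/G^2).$$
The $\phi_i$ are i.i.d., with $\phi_i^2\lesssim Nn^{-\varepsilon}$. As $G\le n^{\varepsilon/2}$, their group sum also has fourth moment $O(N^2/G^2)$.

The fourth moments of the group sums thus total $o(N^2)$. Along any subsequence on which $\sigma_n$ has a positive limit, Lyapunov's theorem applies. If the limit is zero, Chebyshev's inequality applies. This proves (b).

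*Standard error.* We have $\max_i|\hat Y_i-Y_i|=o_P(1)$, $\hat S^{(a)}(t)-\mu_a=o_P(1)$, and $|w_i^2-(A_i-e_i)^2|\le2|\pi_i-e_i|$. The numerator of $\mathrm{SE}^2$ is therefore
$$\sum_i(A_i-e_i)^2(Y_i-\mu_{A_i})^2+o_P(N).$$
This sum has mean $N\sigma_0^2$ and variance $O(N)$. Part (c) now follows from (a) and (b). ∎

*Proof of Theorem 3.* Apply Proposition 3 with $\omega_i=\omega_i^\circ=1$ to
$$f=1\{A=a\}w\qquad\text{and}\qquad f=1\{A=a\}w\{Y-S_w^{(a)}(t)\}.$$
The remainders are $O_P(\rho^{1/5}\sqrt n)$. The first application shows that each denominator, divided by $n$, is $E(Aw)+O_P(b^C/\sqrt n)$, where $1/E(Aw)\lesssim1$. The second function has mean zero. Since $\mathcal J$ is linear, dividing the two expansions and taking the difference over $a$ gives the stated result.

Finally, $|\varphi|\lesssim n^{(1-\varepsilon)/2}$, so Lindeberg's condition holds. The algorithm makes a bounded number of passes through the data, at a cost of $O(p)$ operations and $O(1)$ integrals per subject. ∎

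### Web Appendix 4: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $p/2$ equally likely sites and an independent severity level $D$, uniform on $\{-1,0,1\}$. Let $X$ be an orthonormal basis, containing the constant, for the site indicators and their products with $D$. Then $\|X\|^2\le5p/4$. Let $e=1/4$ and let $C$ be unit exponential. Under either treatment let $T\in\{t/2,2\}$, with $P(T=2\mid X)=1/2+1\{D=0\}/4$.

Condition on the covariates. With probability tending to one, all cells have size $\{1+o(1)\}m$, where $m=2n/(3p)\ge n^\varepsilon$. Apart from an event of negligible probability, all treated fractions are within $m^{-1/3}$ of $e$. In that range, a site's fitted scores $\hat e_{-1},\hat e_0,\hat e_1$ are smooth functions of its three fractions, and their linear part is the least squares line. With $v=e(1-e)$, their mean squared errors are therefore asymptotic to $(5/6,\,1/3,\,5/6)\,v/m$.

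The score equations force the three cell sums of $A-\hat e$ to have the form $(-r/2,\,r,\,-r/2)$. The fitted scores also satisfy
$$\mathrm{logit}\,\hat e_{-1}-2\,\mathrm{logit}\,\hat e_0+\mathrm{logit}\,\hat e_1=0.$$
Expanding to second order and taking expectations gives
$$\{1+o(1)\}\frac{3Er}{mv}+\frac{2e-1}{2v^2}\cdot\frac vm=o(1/m).$$
Hence $Er\to(1-2e)/6=1/12$, while $\mathrm{Var}(r)=O(m)$.

Sites are independent, so
$$\sum_i(A_i-\hat e_i)Y_i=\frac14\sum_{\text{sites}}r+O_P(\sqrt n)=\{1+o_P(1)\}\frac p{96}.$$
The two denominators in (1) are equal, with common value $\{1+o_P(1)\}3n/16$. Dividing proves the claim. ∎

*Proof of Proposition 2.* Use $p$ sites of $k$ subjects. Each site has its own covariate, equal to $2^{-i}$ for its $i$th subject and zero outside the site. Let $T\in\{t/2,2\}$, so that the outcome is the binary variable $Y$.

Consider one site. With coefficient $\beta$, the assignment law is $P_\beta(\mathbf a)\propto\exp(\beta\sum_ia_i2^{-i})$. The $2^k$ subset sums are distinct. Hence any $2^k$ distinct values of $\beta$ in $[-1,1]$ give a basis for the signed measures on $\{0,1\}^k$. The product Bernoulli laws $Q_s$, $s\in\{1/4,3/4\}^k$, form another basis. Thus the laws $P_\beta\otimes Q_s$ form a basis for the signed measures of $(\mathbf A,\mathbf Y)$. Each of them is a logistic model with no treatment effect.

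Now draw $\beta$ uniformly from the same $2^k$ values, and let every subject have survival probability $1/2$ under control and $1/2+\tau$ under treatment. At $\tau=0$, the resulting law is the uniform mixture of the basis elements. Its coefficients in the basis are continuous in $\tau$ and sum to one. For some $\tau>0$ depending only on $k$, they remain positive.

Taking these mixtures independently across sites gives two priors with the same distribution of the data. Under the first, $\Delta_h(t)=0$ for every $h$. Under the second, $\Delta_h(t)=\tau$ for every $h$. Every estimate is at least $\tau/2$ from one of these values, so the error probability is at least $1/2$ under one prior. It is therefore at least $1/2$ under some distribution in that prior's support. ∎
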